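# The Round Complexity of Anytime-Valid Inference for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that monitors a federated model must hold a valid confidence region at all times, although it sees new data only when clients communicate. We determine how many communication rounds this requires, over all protocols and with unrestricted messages. For smooth convex M-estimation with a fixed number of heterogeneous clients, each with $t$ samples, $(1+o(1))\log t/\log\log\log t$ rounds suffice to match the centralized iterated-logarithm width, including its constant. The same number is necessary at almost every parameter of any regular family. With heterogeneous Gaussian clients, it is necessary even to test a single hypothesis. In the Gaussian model we also give a closed-form, asymptotically exact trade-off between rounds, width, confidence level and the number of clients. It has a phase transition. Client-triggered communication saves rounds below an explicit client count, and above that count a geometric schedule is asymptotically optimal.

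## 1 Introduction

Communication rounds are a principal cost of federated learning (McMahan et al., 2017). At a sample size fixed in advance, a few rounds often give efficient inference (Jordan et al., 2019). Data-dependent stopping instead calls for a confidence sequence, which covers the target at all times simultaneously (Darling & Robbins, 1967; Howard et al., 2021).

Li et al. (2022) develop fixed-horizon inference for averaged Local SGD. Anonymous (2026, Theorem 1 and Corollary 2) obtain asymptotic confidence sequences for the same estimator. Their schedules use of order $m^b$ local steps in round $m$, with $b<1$, so $t$ samples per client take far more than $\sqrt t$ rounds. A schedule proportional to $m^b$ also multiplies the variance by $1/(1-b^2)$. This leaves open how much communication anytime-valid inference itself requires.

The natural benchmark is to synchronize whenever the information doubles, as in bandit algorithms (Abbasi-Yadkori et al., 2011; Wang et al., 2020). This takes of order $\log t$ rounds and loses a constant factor in width. Alternatively, a client can request a round when its own data become surprising, so that silence is informative. This idea is established in event-triggered sampling (Åström & Bernhardsson, 2002), distributed monitoring (Sharfman et al., 2007; Cormode et al., 2011), decentralized estimation (Fellouris, 2012) and model averaging (Kamp et al., 2018).

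The known lower bounds address other questions. Woodruff & Zhang (2012) count the bits needed to track functions of a stream. Farrell (1964) and Duchi & Haque (2024) show that the iterated logarithm is unavoidable with centralized data. We know of no earlier characterization of the rounds needed by a confidence sequence.

Theorem 1 gives this characterization in the Gaussian model, for every number of clients. Theorem 2 attains the centralized width in M-estimation with unknown covariance, using $o(\log t)$ rounds and one pass over the data. Theorem 3 shows that its round count has the optimal leading constant. Theorem 4 shows that the cost persists when the server only has to decide when to reject one hypothesis.

The main difficulty is to limit what silence can certify. Silence is a product event across clients, which is the rectangle property of communication complexity (Kushilevitz & Nisan, 1997). Lemma 1 shows that a product event of nonvanishing probability preserves the Gaussian large deviations of an average of $K$ terms, out to about $\sqrt{2K\log K}$ standard deviations. Local thresholds exclude deviations beyond that point, so the upper and lower bounds meet.

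Section 2 states the results. Appendix A contains all proofs.

## 2 Methodology

### 2.1 Problem setup

At each time $t=1,2,\dots$, client $k\in[K]$ receives a sample $\xi_t^k\sim\mathcal P_k$. All samples are independent. The target $x^\star\in\mathbb R^d$ minimizes $f=\sum_kp_kf_k$, where $f_k(x)=\mathbb Ef_k(x;\xi^k)$ and the positive weights $p_k$ sum to one. The dimension $d$ is fixed. Write $\ell_2(t)=\log\log t$ and $\ell_3(t)=\log\log\log t$, replacing either by $1$ when it is undefined or smaller than $1$.

**Definition 1 (Protocol).** All parties share a clock and a random seed independent of the data. Let $\sigma(t)$ be the time of the last round at or before $t$, or zero if there is none. The *shared information* at time $t$ consists of the seed, $\sigma(t)$, and all samples up to $\sigma(t)$.

A round occurs at time $t$ if some client requests it. A request may depend on $t$, the shared information at $t-1$, and that client's samples up to $t$. Every server output at time $t$, including its estimate $\hat x_t$, is a function of $t$ and the shared information at $t$. The number of rounds up to $t$ is $N_t$.

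The protocol is *scheduled* if requests use only the time and the shared information.

Scheduled protocols include schedules that the server chooses adaptively. Our lower bounds allow all raw data to be exchanged in a round. Our constructions send $O(d^2)$ numbers per client per round.

### 2.2 Exact round complexity

In the *Gaussian model*, $\xi_t^k\sim N(\theta_k,I_d)$ with arbitrary unknown means, the loss is $\frac12\|x-\xi\|^2$, and $p_k=1/K$. Thus $x^\star=K^{-1}\sum_k\theta_k$. For a horizon $T$ and a level $\alpha$, set

$$L=\log\frac{\log T}{\alpha},\qquad \kappa=\frac{K\log K}{L}.$$

**Definition 2 (Round complexity).** For $c>0$, let $N^\star$ be the least $N$ for which some protocol satisfies, for all $\theta_1,\dots,\theta_K$,

$$\mathbb P\left(N_T\le N\ \text{ and }\ \|\hat x_t-x^\star\|\le c\sqrt{\frac{2L}{Kt}}\ \text{ for all }t\le T\right)\ge1-\alpha .$$

Define $N^{\rm sch}$ in the same way over scheduled protocols.

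The factor $c$ is the inflation over the centralized radius. For $c>1$, put

$$g_\star=\begin{cases}c^2-1,&\kappa\ge1-c^{-2},\\[2pt] \big(c-\sqrt{1-\kappa}\big)^2/\kappa,&\kappa<1-c^{-2}.\end{cases}\tag{1}$$

**Theorem 1 (Rounds, width and client count).** *Let $T\to\infty$, and let $K,\alpha,c$ depend on $T$ arbitrarily subject to*

$$K\ge2,\qquad e^{-\sqrt{\log T}}\le\alpha\le\tfrac14,\qquad 1+\frac{(\log L)^2}{L}\le c\le L.\tag{2}$$

*(a) With constants depending only on $d$, $N^\star\asymp\log T/\log(1+g_\star)$.*

*(b) If $K+g_\star\to\infty$, and in particular whenever $c$ is bounded away from $1$,*

$$N^\star=(1+o(1))\frac{\log T}{\log(1+g_\star)}.$$

*(c) For scheduled protocols, $N^{\rm sch}=(1+o(1))\log T/\log(c^2)$.*

*(d) If $c$ is instead fixed below $1$, then for large $T$ no number of rounds suffices.*

The optimal protocol publishes the pooled mean from the last round $s$. It synchronizes again near time $(1+g_\star)s$, or earlier if a local mean moves unusually far.

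Formula (1) is the solution of $R(g_\star)=c$, where

$$R(g)=\max\{z+\sqrt g\,y:\ z,y\ge0,\ z^2+y^2\le1,\ y^2\le\kappa\}.\tag{3}$$

Here $z$ represents sampling error and $y$ represents the error from using stale data. The first quadratic constraint is the deviation budget of time-uniform coverage. The second is what silence certifies. When the second constraint is inactive, client triggers give no first-order gain.

### 2.3 Anytime-valid M-estimation

From now on $K$ is fixed. Let $S_k=\operatorname{Cov}\nabla f_k(x^\star;\xi^k)$, $S=\sum_kp_k^2S_k$, $G=\nabla^2f(x^\star)$ and $\Sigma=G^{-1}SG^{-1}$.

**Assumption 1 (Convexity and smoothness).** *Sample losses are convex and twice continuously differentiable, and differentiation commutes with expectation. Moreover $G\succ0$, and for some $M<\infty$ and all $x,y,k$,*

$$\mathbb E\|\nabla f_k(x;\xi^k)-\nabla f_k(y;\xi^k)\|^2\le M^2\|x-y\|^2.$$

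**Assumption 2 (Moments and local regularity).** *We have $S\succ0$. At $x^\star$, sample gradients have a finite moment of some order above two, and sample Hessians have a finite second moment. For $x,y$ near $x^\star$,*

$$\mathbb E\|\nabla^2f_k(x;\xi^k)-\nabla^2f_k(y;\xi^k)\|^2\le M^2\|x-y\|^2.$$

The protocol has three parts and needs no problem constants.

**Anchors.** Set $t_0=0$ and $t_j=\lceil\exp\{(3/2)^j\}\rceil$ for $j\ge1$. For $i\in(t_{j-1},t_j]$, clients evaluate derivatives at a common anchor $a(i)=a_j$, with $a_1=0$. Let $v_j$ and $\bar H_j$ be the weighted mean gradient and Hessian over this block. At time $t_j$ the server sets

$$a_{j+1}=a_j-\bar H_j^{-1}v_j$$

if $\bar H_j$ is invertible, $\|v_j\|\le1/j$ and $\|\bar H_j^{-1}v_j\|\le1$. Otherwise it sets $a_{j+1}=a_j-j^{-1/2}v_j$.

**Summaries.** In the spirit of renewable estimation (Luo & Song, 2020), client $k$ maintains the affine function

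$$\psi_t^k(x)=\frac1t\sum_{i\le t}\Big\{\nabla f_k(a(i);\xi_i^k)+\nabla^2f_k(a(i);\xi_i^k)\,(x-a(i))\Big\},$$

whose slope we call $H_t^k$. It also maintains the empirical covariance $\hat S_t^k$ of its evaluated gradients. Write $\psi_t=\sum_kp_k\psi_t^k$ and $H_t=\sum_kp_kH_t^k$.

In a round at time $t$, the server collects the summaries and publishes the root $\hat x_t$ of $\psi_t$, together with

$$\hat\Sigma_t=H_t^{-1}\Big(\sum_kp_k^2\hat S_t^k\Big)H_t^{-1}.$$

It uses $\hat x_t=a(t)$ if $H_t$ is singular, and $\hat\Sigma_t=I_d$ if the displayed matrix is undefined or singular. Both outputs stay constant between rounds.

**Triggers.** Rounds occur at time $1$ and at every $t_j$. In addition, if the last round was at $s$, client $k$ requests a round at time $t$ when

$$\|\psi_t^k(\hat x_s)-\psi_s^k(\hat x_s)\|>\frac{\Delta_t}{\sqrt t},\qquad \Delta_t=\frac{\sqrt{\ell_2(t)}}{\ell_3(t)}.\tag{4}$$

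**Theorem 2 (Centralized width with sublogarithmic communication).** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) The published estimate satisfies*

$$\hat x_t-x^\star=-\frac1t\sum_{i\le t}\sum_kp_kG^{-1}\nabla f_k(x^\star;\xi_i^k)+O(\Delta_t/\sqrt t).$$

*(b) For all sufficiently large $t$, the target belongs to*

$$\mathcal C_t=\Big\{x:\ \|\hat\Sigma_t^{-1/2}(\hat x_t-x)\|\le\big(1+\ell_3(t)^{-1/2}\big)\sqrt{2\ell_2(t)/t}\Big\}.$$

*(c) The number of rounds satisfies $N_t\le(1+o(1))\log t/\ell_3(t)$.*

Part (b) gives asymptotic time-uniform coverage at every level, in the sense of Anonymous (2026, Definition 1). It also holds between rounds. Its radius is asymptotic to the iterated-logarithm envelope of the centralized linear term in (a).

For mean estimation, the summaries are exact and $\hat x_t$ is always within $\Delta_t/\sqrt t$ of the pooled mean. Any finite-sample confidence sequence of balls around that mean therefore remains valid around $\hat x_t$ after this amount is added to its radius.

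### 2.4 Matching lower bounds

Let $(P_\theta)_{\theta\in[0,1]}$ be laws of $(\xi^1,\dots,\xi^K)$ with targets $x_\theta^\star$. Call the family *regular* if, for some $C$ and all $\theta,\theta'$,

$$\chi^2(P_\theta\|P_{\theta'})\le C(\theta-\theta')^2,\qquad C^{-1}|\theta-\theta'|\le\|x_\theta^\star-x_{\theta'}^\star\|\le C|\theta-\theta'|.\tag{5}$$

Every instance satisfying Assumptions 1 and 2 lies in such a family. Choose $k$ with $S_k\ne0$ and a bounded mean-zero $\varphi$ with $\mathbb E[\varphi(\xi^k)\nabla f_k(x^\star;\xi^k)]\ne0$. Tilt $\mathcal P_k$ by the density $1+\epsilon\theta\varphi$. For small $\epsilon$, the first condition is immediate and the second follows from the implicit function theorem.

**Theorem 3 (Pathwise lower bound).** *Fix a regular family and any protocol. For Lebesgue-almost every $\theta$, almost surely under $P_\theta$,*

$$\|\hat x_t-x_\theta^\star\|=O\big(\sqrt{\ell_2(t)/t}\big)\quad\Longrightarrow\quad\liminf_{t\to\infty}\frac{N_t\,\ell_3(t)}{\log t}\ge1 .$$

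A server might only need to know when to stop. Consider a test of $x^\star=0$ with rejection time $\tau$, so that $\mathbf 1\{\tau\le t\}$ is a server output. Call it *timely* if, for some $C$,

$$\inf\Big\{\mathbb P_{\theta_1,\dots,\theta_K}(\tau\le t):\ \|x^\star\|\ge C\sqrt{\ell_2(t)/t}\Big\}\longrightarrow1 .$$

**Theorem 4 (One hypothesis costs as much).** *In the Gaussian model with fixed $K\ge2$, let $\mathbb P_0$ be the null mixture with $\theta_1=-\theta_2=\vartheta e_1$, $\vartheta\sim N(0,1)$, and all other means zero. For every timely test and every $\eta>0$,*

$$\mathbb P_0\big(\tau>t,\ N_t\le(1-\eta)\log t/\ell_3(t)\big)\longrightarrow0.$$

A timely level-$\alpha$ test therefore exceeds this round count with $\mathbb P_0$-probability at least $1-\alpha-o(1)$. The bound is attained by the mean-estimation version of Theorem 2, combined with a finite iterated-logarithm boundary (Howard et al., 2021). A single client could run the test alone and communicate once, so the cost here comes from splitting the data.

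### 2.5 Examples

**Example 1 (Fixed federation).** For fixed $K\ge2$, $\alpha$ and $c>1$, Theorem 1 gives $N^\star\sim\log T/\ell_3(T)$, whatever the value of $c$. A scheduled protocol with 1% inflation needs about $50\log T$ rounds.

**Example 2 (Additive loss).** Fix $K\ge2$, $\alpha$ and $\Delta>0$, and require radius $(\sqrt{2L}+\Delta)/\sqrt{Kt}$. Then $g_\star\to\Delta^2/(2K\log K)$, so $N^\star\asymp\log T$. Scheduled protocols need of order $\log T\sqrt{\log\log T}$ rounds.

**Example 3 (Large federation).** If $K\log K\ge L$, then $N^\star\sim N^{\rm sch}$ throughout (2). A deterministic geometric schedule is asymptotically optimal among all protocols. For scale, $L\approx6$ when $T=10^9$ and $\alpha=0.05$.

**Example 4 (Regression).** The Gaussian-design linear and logistic models of Anonymous (2026) satisfy Assumptions 1 and 2. Their Poisson model does not satisfy the global smoothness condition.

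## 3 Conclusion

For a fixed federation, anytime-valid inference at the centralized width has round complexity $(1+o(1))\log t/\log\log\log t$. In the Gaussian model, the advantage over scheduled communication decreases with the client count and disappears at $K\log K=(1-c^{-2})L$.

The round counts are asymptotic, the triple logarithm grows very slowly, and we report no experiments. When $K$ and $g_\star$ both stay bounded, Theorem 1 determines the order but not the leading constant. Theorem 2 uses sample Hessians and is not a statement about Local SGD. Informative silence also requires reliable delivery of requests.

## A Theoretical details

### A.1 Consequences of the parameter range

Under (2), $L\to\infty$, $\log L=o(\sqrt{\log T})$ and $\kappa\ge1/L$. For large $T$, we also have $1/L\le g_\star\le L^3$.

The maximum in (3) equals $\sqrt{1+g}$ if $g/(1+g)\le\kappa$, and $\sqrt{1-\kappa}+\sqrt{g\kappa}$ otherwise. Hence $R(g_\star)=c$. The function $R$ is convex in $\sqrt g$, with $R(0)=1$, and $1-1/c\ge(\log L)^2/(2L)$. Therefore

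$$\begin{aligned}
R(\lambda^2g_\star)/c&\le1-(1-\lambda)(\log L)^2/(2L),&&0<\lambda<1,\\
R(\lambda^2g_\star)/c&\ge1+(\lambda-1)(\log L)^2/(2L),&&\lambda>1.
\end{aligned}\tag{6}$$

For fixed $\lambda$, these margins dominate any factor $1+O(\log L/L)$. The same statements hold with $\kappa=\infty$ and $g_\star=c^2-1$. We will also use

$$\log(1+Cg)\le\min\{C\log(1+g),\ \log C+\log(1+g)\},\qquad C\ge1.\tag{7}$$

### A.2 Decomposition of silence

Let $\mathcal F_s$ be generated by the seed and all samples up to $s$. Call $(s,t]$ *silent* if it contains no round.

Let $D_k$ be the event that client $k$ makes no request in $(s,t]$ when the shared information is held at its time-$s$ value. Definition 1 gives three facts.

- Silence equals $\bigcap_kD_k$, and $D_k$ is determined by $\mathcal F_s$ and client $k$'s new samples.
- On silence, each server output at time $t$ equals an $\mathcal F_s$-measurable variable, its *silent value*.
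- For a scheduled protocol, silence is itself $\mathcal F_s$-measurable.

### A.3 Technical lemmas

**Lemma 1 (Large deviations on product events).** *Fix $\rho\in(0,1)$. Suppose the pairs $(Y_k,\mathbf 1_{D_k})$ are independent, $Y_k\sim N(0,1)$, and $D=\bigcap_kD_k$ has probability at least $\rho$. Put $U=K^{-1/2}\sum_kY_k$ and consider the bound*

$$\mathbb P(D,\ |U-x|\ge y/A)\ge c_0e^{-y^2/2}\quad\text{for all }x\in\mathbb R,\ 0\le y\le\sqrt{2K\log K}.\tag{8}$$

*(i) For every $A>1$, there are $K_0$ and $c_0>0$, depending only on $A$ and $\rho$, such that (8) holds for $K\ge K_0$.*

*(ii) There are $A$ and $c_0>0$, depending only on $\rho$, such that (8) holds for all $K\ge2$.*

*Proof.* For (i), changing all signs if necessary lets us assume $x\le0$. It then suffices to bound $\mathbb P(D,\ U\ge y/A)$.

Fix $\beta\in(1/A,1)$. Set $u=\sqrt{2\log K}$ and $a=\beta y/\sqrt K\le\beta u$. Define

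$$\gamma_k=\mathbb E\big[e^{aY_k-a^2/2}\,\mathbf 1_{D_k^c}\big],\qquad\Gamma=\sum_k\gamma_k.$$

Splitting at $Y_k=u$ gives $\gamma_k\le e^{au-a^2/2}\,\mathbb P(D_k^c)+e^{-(u-a)^2/2}$. Independence gives $\sum_k\mathbb P(D_k^c)\le\log(1/\rho)$. With $C_\rho=1+\log(1/\rho)$, it follows that

$$\Gamma\le C_\rho e^{au-a^2/2}=C_\rho Ke^{-(u-a)^2/2}\le C_\rho K^{1-(1-\beta)^2}.$$

If $au\le1$, then $\Gamma\le eC_\rho$. Otherwise $y^2\ge K/u^2$. Thus, uniformly in $y$ as $K\to\infty$,

$$\Gamma=o(K),\qquad\Gamma\le eC_\rho+o(1)\,y^2.\tag{9}$$

Let $I=\{k:\gamma_k\le1/2\}$, so that $|I|\ge K-2\Gamma$. Define $\mathbb Q$ by the density $\prod_{k\in I}e^{aY_k-a^2/2}$, and put $w=\{2\log(4/\rho)+4\Gamma\}^{1/2}$. The pairs remain independent under $\mathbb Q$, so

$$\mathbb Q(D)\ge\rho e^{-2\Gamma}=4e^{-w^2/2}.$$

Under $\mathbb Q$, the variable $U$ is $N(\beta y|I|/K,1)$. The log density is $N(v^2/2,v^2)$, where $v=a\sqrt{|I|}\le\beta y$. Each of the events

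$$U<\beta y|I|/K-w,\qquad\log(d\mathbb Q/d\mathbb P)>v^2/2+vw$$

has $\mathbb Q$-probability at most $e^{-w^2/2}$. Removing them from $D$ and changing measure gives

$$\mathbb P\big(D,\ U\ge\beta y|I|/K-w\big)\ge e^{-(\beta y+w)^2/2}.$$

Choose $\eta>0$ with $\beta(1-\eta)-\eta\ge1/A$ and $\beta+\eta\le1$. By (9), there are $y_0$ and $K_0$ such that $w\le\eta y$ and $|I|\ge(1-\eta)K$ whenever $y\ge y_0$ and $K\ge K_0$. This proves (8) with $c_0=1$ for $y\ge y_0$. Increase $K_0$ so that $y_0$ is in the allowed range. Monotonicity then covers smaller $y$, with $c_0=e^{-y_0^2/2}$.

For (ii), apply (i) with $A=2$ to handle $K\ge K_0$. Enlarge $A$ so that $y/A\le\rho/2$ for all remaining $K$ and allowed $y$. The density of $U$ is below $1/2$, so the probability in (8) is then at least $\rho/2$. ∎

**Lemma 2 (Anchor accuracy).** *Under Assumptions 1 and 2, $\|a(i)-x^\star\|=O(i^{-0.3})$ almost surely.*

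*Proof.* Put $\varepsilon_j=\|a_j-x^\star\|$ and $\delta_j=j/\sqrt{t_j}$. Block $j$ has length asymptotic to $t_j$. Conditional Chebyshev bounds and Borel–Cantelli show that, eventually,

$$\|v_j-\nabla f(a_j)\|\le\delta_j(1+\varepsilon_j).$$

They also show that eventually $\|\bar H_j-\nabla^2f(a_j)\|\le\delta_j$ whenever $a_j$ lies in a fixed small ball around $x^\star$. We work on such a path, take $j$ large, and allow constants to depend on the path.

Convexity and $G\succ0$ give $\langle\nabla f(a_j),a_j-x^\star\rangle\ge\mu\min(\varepsilon_j,\varepsilon_j^2)$ for some $\mu>0$. Convexity and $M$-smoothness give $\|\nabla f(a_j)\|^2\le M\langle\nabla f(a_j),a_j-x^\star\rangle$. A gradient step therefore satisfies

$$\varepsilon_{j+1}\le\big\{\varepsilon_j^2-\mu j^{-1/2}\min(\varepsilon_j,\varepsilon_j^2)\big\}^{1/2}+\delta_j(1+\varepsilon_j).$$

A Newton step has length at most one and $\sum_j\delta_j<\infty$, so $\varepsilon_j=O(j)$. A Newton step consequently requires $\mu\min(1,\varepsilon_j)\le\|\nabla f(a_j)\|\le2/j$. At such a step, Taylor's theorem gives

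$$\varepsilon_{j+1}\le C(\varepsilon_j^2+\delta_j).\tag{10}$$

Both kinds of step now satisfy $\varepsilon_{j+1}\le\varepsilon_j+C\delta_j(1+\varepsilon_j)$, so $(\varepsilon_j)$ is bounded. Both then satisfy $\varepsilon_{j+1}\le(1-\mu'j^{-1/2})\varepsilon_j+C\delta_j$ for some $\mu'>0$. Induction gives $\varepsilon_j=O(j^{-2})$. Hence all late steps are Newton steps, and (10) holds for all large $j$.

If $\varepsilon_j^2>\delta_j$ for all large $j$, then (10) would give $\varepsilon_j=O(e^{-c'2^j})$ for some $c'>0$. This contradicts $\log(1/\delta_j)=O((3/2)^j)$. Once $\varepsilon_j^2\le\delta_j$ at a large index, the inequality persists, because $\delta_j^2=o(\delta_{j+1})$. Thus $\varepsilon_{j+1}=O(\delta_j)=O(jt_{j+1}^{-1/3})$, which proves the claim. ∎

**Lemma 3 (Linearization).** *Let $W_t^k=t^{-1}\sum_{i\le t}\nabla f_k(x^\star;\xi_i^k)-\nabla f_k(x^\star)$. Under Assumptions 1 and 2, for some $\gamma>0$, almost surely*

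$$\psi_t^k(x^\star)=\nabla f_k(x^\star)+W_t^k+o(t^{-1/2}),\qquad \|H_t^k-\nabla^2f_k(x^\star)\|+\|\hat S_t^k-S_k\|=O(t^{-\gamma}).$$

*Proof.* Suppose $V_i\ge0$ is adapted and $\mathbb E(V_i\mid\mathcal F_{i-1})=O(i^{-\beta})$ almost surely, with $\beta<1$. For $\beta'<\beta$, the series $\sum_ii^{\beta'-1}V_i$ has summable conditional means and so converges. Kronecker's lemma gives $t^{-1}\sum_{i\le t}V_i=o(t^{-\beta'})$.

By Lemma 2 and the assumptions, this applies to the norms of three errors between $a(i)$ and $x^\star$:

- the gradient's Taylor remainder, with $\beta=0.6$;
- the Hessian difference, with $\beta=0.3$;
- the gradient difference, squared, with $\beta=0.6$.

The first gives the expansion of $\psi_t^k$. The other two, with Cauchy–Schwarz, replace $H_t^k$ and $\hat S_t^k$ by their i.i.d. versions at $x^\star$, up to polynomially small errors. Those versions converge at a polynomial rate by the Marcinkiewicz–Zygmund strong law, since their summands have moments of order above one. ∎

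### A.4 Proofs of main theorems

**Proof of Theorem 1: upper bounds.** Fix $\lambda\in(0,1)$ and $A>1$, and set $g=\lambda^2g_\star/A^2$. Let $\bar X_t^k$ be the local sample means and $\bar X_t$ their average.

Rounds occur only on the grid $\{\lceil(1+1/L)^i\rceil:i\ge0\}$, starting at time $1$. After a round at $s$, the server publishes $\bar X_s$. The next round is at the first later grid time $t$ such that

$$t>(1+g)s\qquad\text{or}\qquad\max_k\|\bar X_t^k-\bar X_s^k\|>A\sqrt{2g\log K/t}.$$

*Coverage.* For $s<t$, the vectors

$$Z_t=\sqrt{Kt}\,(\bar X_t-x^\star),\qquad Y_{s,t}=\frac{\sqrt K(\bar X_s-\bar X_t)}{\sqrt{1/s-1/t}}$$

are independent standard Gaussians. Set $Y_{t,t}=0$ and $L'=L+(d+3)\log L$.

For large $T$, at most $L^3\log T$ grid pairs satisfy $s\le t\le\min\{T,(1+g)s\}$. Also $\mathbb P(\chi^2_{2d}>2L')\le d(L')^{d-1}e^{-L'}$. With probability at least $1-\alpha/2$, all these pairs therefore satisfy $\|Z_t\|^2+\|Y_{s,t}\|^2\le2L'$.

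On this event, take a grid time $t\le T$ and put $s=\sigma(t)$ and $y=\sqrt{Kt/g}\,\|\bar X_s-\bar X_t\|$. The trigger rule gives $y\le\|Y_{s,t}\|$ and $y\le A\sqrt{2L\kappa}$. Thus $(\|Z_t\|,y/A)/\sqrt{2L'}$ is feasible in (3), and

$$\sqrt{Kt}\,\|\hat x_t-x^\star\|\le\|Z_t\|+\sqrt g\,y\le\sqrt{2L'}\,R(\lambda^2g_\star).$$

Passing to times between grid points costs a factor at most $\sqrt{1+1/L}$. By (6), the result is at most $c\sqrt{2L}$ for large $T$.

*Round count.* The increments $\bar X_{t+1}^k-\bar X_t^k$ are independent centered Gaussians with covariance $\{1/t-1/(t+1)\}I_d$. Round times are stopping times for the filtration they generate.

Call a gap starting at $s$ *short* if it ends by time $(1+g)s$. Over this range the accumulated variance is at most $v=g/\{(1+g)s\}$, and the trigger threshold is at least $A\sqrt{2v\log K}$. By Lévy's maximal inequality, the conditional probability of a short gap is at most

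$$\pi=2K\,\mathbb P(\chi_d^2>2A^2\log K).$$

For fixed $A>1$, $\pi\to0$ as $K\to\infty$. Also $\sup_{K\ge2}\pi\to0$ as $A\to\infty$.

Suppose $\pi\le\eta$ for a fixed $\eta\le1/4$. At most $n=\log T/\log(1+g)$ gaps completed by time $T$ are not short. Put $m=\lceil n/(1-2\eta)\rceil$. If $N_T>m$, at least $2\eta m$ of the first $m$ gaps are short. The Azuma–Hoeffding inequality bounds this probability by $e^{-2\eta^2m}$. This is eventually below $\alpha/2$, since $n/\sqrt{\log T}\to\infty$. Hence $N^\star\le m$.

Now apply (7).

- For (a), take $\eta=1/4$, $\lambda=1/2$ and $A$ large.
- If $g_\star\to\infty$, take $\eta$ small and then $A$ large.
- If $K\to\infty$, take $\eta$ small and $A,\lambda$ close to one.

The last two cases give the upper bound in (b) by passing to subsequences. For (c), omit the client trigger and use $\kappa=\infty$ and $A=1$. There are then no short gaps.

**Proof of Theorem 1: lower bounds.** Consider a protocol satisfying Definition 2 with bound $N$. Fix $\rho\in(0,1/8]$ and $\lambda>1$, choose $A$ as in Lemma 1, and set $g=\lambda^2A^2g_\star$.

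Draw $\theta_k=\vartheta_ke_1$ with independent standard normal $\vartheta_k$. Let $m_t^k=\mathbb E(\vartheta_k\mid\mathcal F_t)$ and $m_t=K^{-1}\sum_km_t^k$. Given $\mathcal F_s$, the clients' futures are independent, and $m_t^k-m_s^k$ is centered Gaussian with variance $1/(s+1)-1/(t+1)$.

Set $b=s_0=\lceil L^2\rceil$ and $s_{i+1}+1=\lceil(1+g)(s_i+1)\rceil$. The number of windows $(s_i,s_{i+1}]$ completed by time $T$ is

$$n=(1+o(1))\log T/\log(1+g).$$

For $0\le i<n$, define

$$F_i=\Big\{|e_1^\top\hat x_{s_{i+1}}-m_{s_{i+b}}|>c\sqrt{2L/(Ks_{i+1})}\Big\}\in\mathcal F_{s_{i+b}}.$$

Let $\nu$ be the first index for which $F_i$ occurs, with $\nu=\infty$ if there is none. Given $\mathcal F_{s_{i+b}}$, the variable $e_1^\top x^\star$ is symmetric about $m_{s_{i+b}}$. On $\{\nu=i\}$, coverage therefore fails with conditional probability at least $1/2$. Hence

$$\mathbb P(\nu<\infty)\le2\alpha.\tag{11}$$

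*One window.* Call window $i$ *risky* if its conditional probability of silence given $\mathcal F_{s_i}$ is at least $\rho$. Write $s=s_i$, $t=s_{i+1}$ and $g_i=(t+1)/(s+1)-1\ge g$. Let $Y_k$ be the standardized increment $m_t^k-m_s^k$, and let $U=K^{-1/2}\sum_kY_k$. By Appendix A.2, on silence,

$$\sqrt{K(t+1)}\,(m_{s_{i+b}}-e_1^\top\hat x_t)=\sqrt{g_i}\,(U-x)+\varsigma Z.\tag{12}$$

Here $x$ is $\mathcal F_s$-measurable, $Z\sim N(0,1)$ is independent of $\mathcal F_t$, and $1\ge\varsigma^2\ge1-(1+g)^{1-b}\ge1-1/L$.

Put $L''=L-4\log L$, and let $(z,y)$ be $\sqrt{2L''}$ times a maximizer defining $R(\lambda^2g_\star)$. Then $y\le\sqrt{2K\log K}$. Consider the event that the window is silent, $|U-x|\ge y/A$, and $Z\operatorname{sign}(U-x)\ge z$. In a risky window, Lemma 1 and the Gaussian lower tail bound give it conditional probability at least

$$\frac{c_1e^{-(y^2+z^2)/2}}{1+z}\ge L^3e^{-L}=\frac{\alpha L^3}{\log T}=:q$$

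for large $T$, where $c_1>0$ is a constant. On this event, (6) shows that the absolute value of (12) is at least

$$\varsigma\sqrt{2L''}\,R(\lambda^2g_\star)>c\sqrt{2L(1+1/t)}.$$

Thus $\mathbb P(F_i\mid\mathcal F_{s_i})\ge q$ in every risky window.

*All windows.* The event $\{\nu>i-b\}$ belongs to $\mathcal F_{s_i}$. Together with $F_i$, it implies $\nu\le i<\nu+b$. By (11),

$$q\sum_{i<n}\mathbb P(i\text{ is risky},\ \nu=\infty)\le\sum_{i<n}\mathbb P(F_i,\ \nu>i-b)\le2b\alpha.\tag{13}$$

We have $2b\alpha/q\le4\log T/L=o(n)$. The expected number of windows that are silent but not risky is at most $\rho n$. Therefore

$$\mathbb E\big[\#\{\text{silent windows}\}\,\mathbf 1\{\nu=\infty\}\big]\le(\rho+o(1))n.$$

The event $\{\nu=\infty,\ N_T\le N\}$ has probability at least $1-3\alpha\ge1/4$. On it, at least $n-N$ windows are silent. Hence

$$N\ge(1-4\rho-o(1))\frac{\log T}{\log(1+\lambda^2A^2g_\star)}.$$

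Lemma 1(ii) and (7) give (a). Letting $\rho\downarrow0$ after $T\to\infty$, they also give (b) when $g_\star\to\infty$. When $K\to\infty$, use Lemma 1(i) and also let $A,\lambda\downarrow1$. If $c$ is bounded away from one, (1) shows that $g_\star\to\infty$ along every subsequence with bounded $K$. This completes (b).

For a scheduled protocol, a risky window is silent with conditional probability one. The Gaussian tail bound then gives (8) for every $y\ge0$ and any fixed $A>1$. The same argument with $\kappa=\infty$ proves (c).

For (d), take $g=1$. Conditioning on $\mathcal F_{s_{i+1}}$ and using $Z$ alone gives $\mathbb P(F_i\mid\mathcal F_{s_i})\ge e^{-(c^2+o(1))L}\ge q$ in every window. The argument for (13) then yields $n/2\le4\log T/L$, which contradicts $n\asymp\log T$. ∎

**Proof of Theorem 2.** We use two classical results.

First, partial sums of centered i.i.d. vectors with a finite moment of order $r\in(2,3)$ can be coupled to a Brownian motion of the same covariance, with almost-sure error $o(t^{1/r})$ (Einmahl, 1987). On an extension of the probability space, we therefore have

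$$(W_t^k)_{k\le K}=V(t)+o(t^{-1/2}),\qquad V(t)=B(t)/t,$$

where $B$ is a Brownian motion with covariance $\operatorname{diag}(S_1,\dots,S_K)$.

Second, Kolmogorov's test states that the norm of a standard $d$-dimensional Brownian motion is eventually at most $\sqrt t\,\phi(t)$ if $\phi$ increases to infinity and $\int^\infty\phi^de^{-\phi^2/2}\,dt/t<\infty$ (Itô & McKean, 1965). This applies to $\phi=\sqrt{2\ell_2}+1$.

*Expansion and coverage.* The anchor rounds ensure $\sigma(t)\gtrsim t^{2/3}$. By Lemma 3, $H_t$ is eventually invertible, so $\psi_{\sigma(t)}(\hat x_t)=0$ for large $t$. Rule (4) then gives $\|\psi_t(\hat x_t)\|\le\Delta_t/\sqrt t$. Since

$$\hat x_t-x^\star=H_t^{-1}\{\psi_t(\hat x_t)-\psi_t(x^\star)\},$$

Lemma 3 and the law of the iterated logarithm prove (a).

Lemma 3 also shows that $\hat\Sigma_t\to\Sigma$ at a polynomial rate. The coupling and Kolmogorov's test give

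$$\sqrt t\,\|\hat\Sigma_t^{-1/2}(\hat x_t-x^\star)\|\le\sqrt{2\ell_2(t)}\,\{1+O(1/\ell_3(t))\},$$

which proves (b).

*Round count.* Let $s<t$ be consecutive rounds, with $t$ triggered by (4). By Lemma 3 and (a), uniformly in $t\ge s$,

$$\psi_t^k(\hat x_s)-\psi_s^k(\hat x_s)=W_t^k-W_s^k+o(s^{-1/2}).$$

For large $s$, it follows that

$$\|V(t)-V(s)\|\ge\Delta_t/\sqrt t-1/\sqrt s.\tag{14}$$

Set $J_i=e^{i/2}\sup_{t\ge e^i}\|V(t)\|$. Let $O_i$ be the largest number of nonoverlapping subintervals of $[e^i,e^{i+1}]$ across which $V$ moves by at least $e^{-i/2}$.

By time inversion and scaling, $v\mapsto e^{i/2}V(e^i/v)$ is a Brownian motion. Thus the law of $(J_i,O_i)$ does not depend on $i$, and $J_i$ has a Gaussian tail. Moreover $\mathbb EO_i^2<\infty$. Indeed, each counted interval corresponds to one whose interior contains one of the successive times at which this Brownian motion moves by $1/3$, and those times form a renewal process.

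By (14), $[e^i,e^{i+1})$ contains at most $O_i+2$ rounds for large $i$. Call this interval *bad* if $J_i>\log\log i$. Cauchy–Schwarz gives

$$\mathbb E\big[(O_i+2)\mathbf 1\{\text{bad}\}\big]\le Ce^{-c'(\log\log i)^2}=O((\log i)^{-2}).$$

These expectations are summable after multiplication by $(\log\log i)/i$. By Kronecker's lemma, bad intervals contain $o(\log T/\ell_3(T))$ rounds up to time $T$, almost surely.

If $s$ lies in an interval that is not bad, (14) gives $\Delta_t/\sqrt t\le5\ell_3(s)/\sqrt s$. Since $\Delta_t$ is eventually increasing,

$$\log(t/s)\ge2\log\frac{\Delta_s}{5\ell_3(s)}=(1-o(1))\,\ell_3(s).$$

There are $O(\sqrt{\log T})$ such gaps starting before $e^{\sqrt{\log T}}$. Every later one has logarithmic length at least $(1-o(1))\ell_3(T)$. Finally, only $O(\log\log T)$ gaps end at an anchor round. Adding these counts proves (c). ∎

**Proof of Theorem 3.** Discretizing a parameter at the root-sample-size scale is familiar from universal coding (Rissanen, 1984). We do so on a sequence of scales.

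Fix $\eta\in(0,1)$. Set $s_0=0$, $s_1=100$ and

$$s_{i+1}=\lceil s_i\,\ell_2(s_i)^{1+2\eta}\rceil,\qquad i\ge1.\tag{15}$$

The number of windows completed by time $t$ is at least

$$(1-o(1))\frac{\log t}{(1+2\eta)\,\ell_3(t)}.\tag{16}$$

Draw $\theta$ uniformly from $[0,1]$, and let $\mathbb P$ be the resulting joint law. Let $h_i$ be the largest power of two not exceeding $s_i^{-1/2}$, and put $\theta^{(i)}=h_i\lfloor\theta/h_i\rfloor$. Let $y_i$ be the silent value of $\hat x_{s_{i+1}}$ for the window $(s_i,s_{i+1}]$. Define

$$E_i=\big\{\|x^\star_{\theta^{(i+1)}}-y_i\|\le s_i^{-1/2}\ell_2(s_i)^{-\eta/2}\big\}.$$

On the accuracy event in the theorem, every sufficiently late silent window satisfies $E_i$. This is because both the estimation error and the discretization error are $O(s_i^{-1/2}\ell_2(s_i)^{-\eta})$.

Define $\mathbb Q$ by keeping $\theta$ uniform but drawing the samples in $(s_{i-1},s_i]$ from $P_{\theta^{(i)}}$. Put $\mathcal G_i=\mathcal F_{s_i}\vee\sigma(\theta^{(i)})$, so that $E_i\in\mathcal G_{i+1}$. Under $\mathbb Q$, given $\mathcal G_i$, the variable $\theta^{(i+1)}$ is uniform on $h_i/h_{i+1}$ equally spaced points. By (5),

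$$\mathbb Q(E_i\mid\mathcal G_i)\le C'\ell_2(s_i)^{-\eta/2}\longrightarrow0.$$

For every fixed $\beta>0$, iterated conditioning gives $\mathbb E_{\mathbb Q}\exp(\beta\sum_{1\le i<n}\mathbf 1_{E_i})\le e^{o(n)}$.

On $\sigma(\theta)\vee\mathcal F_{s_n}$, condition (5) also gives

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\prod_{i=1}^n(1+Ch_i^2)^{s_i}\le e^{Cn}.$$

By Markov's inequality and Cauchy–Schwarz,

$$\mathbb P\Big(\sum_{1\le i<n}\mathbf 1_{E_i}\ge\eta n\Big)\le\exp\{(C-\beta\eta+o(1))n/2\}.$$

This is summable for $\beta>C/\eta$. Almost surely on the accuracy event, at least $(1-\eta-o(1))n$ of the first $n$ windows therefore contain a round. Combine this with (16), let $\eta\downarrow0$ along a sequence, and apply Fubini's theorem. ∎

**Proof of Theorem 4.** Use the windows (15), and write $s=s_i$ and $t=s_{i+1}$. Let $E_i$ now be the event that $(s,t]$ is silent and $\tau>t$. We show that $\mathbb P_0(E_i)\to0$.

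Let $X$ denote the data up to $s$. Draw $\vartheta'$ from the posterior of $\vartheta$, conditionally independently of $\vartheta$ given $X$. The posterior variance is $v=1/(2s+1)$, so $\vartheta-\vartheta'\sim N(0,2v)$.

Define $\mathbb Q$ by retaining this law of $(\vartheta,\vartheta',X)$ and changing client 2's mean to $-\vartheta'e_1$ after time $s$. Given $\mathcal F_s$, this makes client 1's future independent of the other clients' futures. It preserves both marginal laws.

By Appendix A.2, given $\mathcal F_s$, the event $E_i$ is the intersection of one event for each of these two futures. Each has conditional probability at least $\mathbb P_0(E_i\mid\mathcal F_s)$. Jensen's inequality gives

$$\mathbb Q(E_i)\ge\mathbb P_0(E_i)^2.\tag{17}$$

Let $\mathbb P_1$ have the same law of $(\vartheta,\vartheta')$, but let clients 1 and 2 have means $\vartheta e_1$ and $-\vartheta'e_1$ from the start. Then $\|x^\star\|=|\vartheta-\vartheta'|/K$. Since $\sqrt{\ell_2(t)/t}=o(\sqrt v)$, timeliness implies $\mathbb P_1(E_i)\to0$.

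Write $\Lambda(u)$ for the log likelihood of client 2's first $s$ samples at mean $-ue_1$. The two laws use the same distribution for the samples after $s$, so

$$\mathrm{KL}(\mathbb Q\|\mathbb P_1)=I_{\mathbb Q}(X;\vartheta'\mid\vartheta)+\mathbb E_{\mathbb Q}\{\Lambda(\vartheta)-\Lambda(\vartheta')\}.$$

The second term vanishes because $(X,\vartheta)$ and $(X,\vartheta')$ have the same law. The first is at most $\frac12\log2$, because all variables are jointly Gaussian, $\operatorname{Var}(\vartheta'\mid\vartheta)\le2v$ and $\operatorname{Var}(\vartheta'\mid X,\vartheta)=v$. The data-processing inequality now gives

$$\mathbb Q(E_i)\le\frac{\frac32\log2}{\log\{1/\mathbb P_1(E_i)\}}\longrightarrow0.$$

By (17), $\mathbb P_0(E_i)\to0$.

If $n$ windows are completed by time $T$, the expected number of silent ones on $\{\tau>T\}$ is therefore $o(n)$. Markov's inequality gives $\mathbb P_0(\tau>T,\ N_T\le(1-\eta)n)\to0$. The theorem follows from (16), since $\eta$ is arbitrary. ∎
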